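# Exact Bayesian Deep Ensembles for Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

For squared loss, wide neural networks trained on Gaussian-perturbed targets can sample exactly from the Gaussian process posterior of the Neural Tangent Kernel (NTK). For the softmax likelihood, the available comparison between ensembles and the posterior replaces both by Gaussians. In this paper, we give an exact counterpart of the regression result. Each network receives a fixed Gumbel perturbation of its training logits and is trained on cross-entropy at low temperature. In the limit of infinite width and zero temperature, it is an exact draw from the softmax posterior for the training set enlarged by some soft-labelled pseudo-observations. These can be read off the network's own outputs. Weighting each network by the exponential of its cross-entropy on them makes the ensemble exactly Bayesian, for every dataset, kernel and number of classes. No kernel matrix or determinant is needed. We bound the expected number of pseudo-observations by an information gain $\gamma$. It follows that the weights are nearly constant once the posterior concentrates, and that $\tilde O(1+\gamma^2)$ training runs give an accurate unweighted sample on any dataset. Finally, some correction is unavoidable: a fixed number of prior draws can be turned into an exact posterior draw only when the likelihood is Gaussian.

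## 1 Introduction

Deep ensembles estimate uncertainty by training a network from several random initializations (Lakshminarayanan et al., 2017). For wide networks they can be analyzed through the NTK (Jacot et al., 2018; Lee et al., 2019). In regression their relation to Bayesian inference is well understood. After correcting the initial function, regularizing towards initialization and adding Gaussian noise to the targets, each member is an exact draw from the NTK Gaussian process posterior (He et al., 2020). The proof relies on the trained function being linear in the noise.

Plenk et al. (2026) showed that the same regularizer keeps a network in the NTK regime under cross-entropy. They interpret each trained network as a maximum a posteriori estimate in a model with Gumbel observation noise. The trained function is now nonlinear in the initialization, and the posterior is not Gaussian. They therefore compare Gaussian approximations of the two, and find that the ensemble has the smaller covariance. This leaves open whether a classification ensemble can be made Bayesian, and what should replace the noisy targets.

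Our starting point is to put the Gumbel noise of their observation model into the training loss. We add it to the logits and lower the softmax temperature to zero. The gradient for an example with label $y$ is then $e_k-e_y$, where $k$ is the class with the largest perturbed logit. At logits $z$, this class is $k$ with probability $\operatorname{smx}(z)_k$. The gradient shifts the Gaussian prior draw, which multiplies its density by a constant times $e^{z_y-z_k}$. Since

$$
\operatorname{smx}(z)_k\,e^{z_y-z_k}=\operatorname{smx}(z)_y ,
$$

the example contributes exactly its likelihood, whichever class wins. Only examples whose perturbed logits are tied after training contribute anything else, and we compute that contribution exactly.

Our contributions are the following:

- We determine the law of the trained network, and obtain explicit weights under which the ensemble equals the softmax posterior (Theorem 3.1 and Corollary 3.2).
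- We bound the number of ties, and show that even the unweighted ensemble approaches the posterior in total variation as the posterior concentrates (Theorems 4.1 and 4.2).
- We obtain unweighted samples for arbitrary datasets by repeated training. For smooth kernels in fixed input dimension, $N^{o(1)}$ runs suffice for $N$ examples (Theorem 4.4).
- We prove that no method using a fixed number of prior draws is exact without a correction, and that none is approximately correct on all problems (Theorem 4.5).

## 2 Preliminaries

### 2.1 Wide networks in NTK parametrization

Let $f_\theta(x)\in\mathbb R^K$ be a feedforward network of width $n$ in NTK parametrization, with a linear last layer and Gaussian initialization $\theta_0$. The activation is twice continuously differentiable with bounded first and second derivatives. Write $J_\theta(x)$ for the parameter-Jacobian. We use only the following known properties (Jacot et al., 2018; Liu et al., 2020; see Plenk et al., 2026, Lemma 2.1 and Appendix A).

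**Lemma 2.1.** *Fix finitely many inputs and $\delta_0>0$. There is $K_1>0$ such that for every $R>0$ there is a sequence $e_n\to0$ with the following property. For large $n$, with probability at least $1-\delta_0$,*

$$
\|J_\theta(x)\|_{\rm op}\le K_1,\qquad \max_k\|\nabla_\theta^2f_\theta(x)_k\|_{\rm op}\le e_n
$$

*for all these inputs and all $\theta\in B(\theta_0,R)$. Moreover, $J_{\theta_0}(x)J_{\theta_0}(x')^\top\to\Theta(x,x')I_K$ in probability, for a deterministic scalar kernel $\Theta$.*

### 2.2 The softmax posterior in function-space

Consider inputs $\mathbf x=(x_1,\dots,x_N)$ with targets $p_i$ in the probability simplex $\Delta^{K-1}$. One-hot targets and repeated inputs are allowed. With $\operatorname{smx}$ denoting the softmax, the cross-entropy of training logits $z\in\mathbb R^{NK}$ is

$$
\mathcal C(z)=-\sum_{i,k}p_{ik}\log\operatorname{smx}(z_i)_k .
$$

Fix $\beta>0$ and a mean function $\mu$. Under the prior $\Pi_0=\mathrm{GP}(\mu,\Theta/\beta)$, the $K$ logits are independent Gaussian processes with kernel $\Theta/\beta$. The posterior is

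$$
\Pi(dg)\propto e^{-\mathcal C(g(\mathbf x))}\,\Pi_0(dg).
$$

This is the model of Plenk et al. (2026, Section 4.1), written for their rescaled logits. We put

$$
\Sigma_{\mathbf x,\mathbf x'}=\beta^{-1}\Theta_{\mathbf x,\mathbf x'}\otimes I_K,\qquad \Sigma=\Sigma_{\mathbf x,\mathbf x},\qquad \sigma^2=\max_i\Theta(x_i,x_i)/\beta .
$$

The matrix $\Sigma$ may be singular. Total variation (TV) refers to laws of whole functions, on the $\sigma$-field generated by point evaluations.

### 2.3 Gradient flow with Gumbel-perturbed logits

To train one member of the ensemble, draw $\theta_0$, a standard Gaussian vector $\xi$ of the same dimension, and standard Gumbel variables $G_{ik}$. These are independent and stay fixed during training. Use the model

$$
g_\theta(x)=f_\theta(x)-f_{\theta_0}(x)+\mu(x)+\beta^{-1/2}J_{\theta_0}(x)\xi .
$$

The last term, adapted from He et al. (2020), gives the initial function the covariance of the prior. For a temperature $\tau>0$, run gradient flow from $\theta_0$ on

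$$
\tau\,\mathcal C\!\left(\frac{g_\theta(\mathbf x)+G}{\tau}\right)+\frac\beta2\|\theta-\theta_0\|^2. \tag{1}
$$

### 2.4 The infinite-width member

The limit of (1) as $n\to\infty$ and $\tau\to0$ is the following kernel problem. Draw $g_0\sim\Pi_0$ independently of $G$, and let $g$ minimize

$$
\sum_{i=1}^N\Big[\max_k\big(g(x_i)_k+G_{ik}\big)-p_i^\top g(x_i)\Big]+\frac\beta2\|g-g_0\|^2_{\mathcal H_\Theta}, \tag{2}
$$

where $\mathcal H_\Theta$ is the reproducing kernel Hilbert space of $\Theta I_K$. We call $g$ a *member* of the Gumbel ensemble.

Let $T_i$ be the set of classes attaining the $i$-th maximum. The optimality conditions are

$$
g=g_0+\frac1\beta\sum_i\Theta(\cdot,x_i)(p_i-a_i),\qquad a_i\in\Delta^{K-1},\qquad \operatorname{supp}a_i\subseteq T_i. \tag{3}
$$

Define

$$
q_{ik}=(1-a_{ik})\,\mathbf 1\{a_{ik}>0\},\qquad s=\sum_{i,k}q_{ik},\qquad W(z)=-\sum_{i,k}q_{ik}\log\operatorname{smx}(z_i)_k .
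$$

We call $q$ the member's *pseudo-observations*, so that $s$ is their number and $W$ their cross-entropy. An example without a tie has $q_i=0$, even if it is misclassified. For two classes, a tie gives one pseudo-observation with the soft label $(a_{i2},a_{i1})$.

## 3 Theoretical results for the Gumbel ensemble

### 3.1 The law of a trained network

**Theorem 3.1.** *Almost surely, $a$ is unique and $\operatorname{supp}a_i=T_i$, so that $s=\sum_i(|T_i|-1)$. Conditionally on $a$, the member has the law*

$$
\mathbb P(g\in d\tilde g\mid a)=\frac{e^{-W(\tilde g(\mathbf x))}}{\mathbb E_\Pi e^{-W}}\;\Pi(d\tilde g). \tag{4}
$$

*That is, $g$ is an exact draw from the softmax posterior with class counts $p+q$.*

Here and below, $\mathbb E_\Pi$ integrates over the function while $q$ is held fixed. The proof is in Appendix A. It makes no assumption on the data or the kernel.

The normalizer in (4) is intractable, but it depends only on $a$. We can therefore remove the pseudo-observations without knowing it.

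**Corollary 3.2 (Exact weights).** *Let $\kappa\ge0$ be any bounded measurable function, and put*

$$
w=\kappa(a)\,e^{W(g(\mathbf x))}.
$$

*Then $w$ has finite moments of all orders, and for every bounded measurable $\varphi$,*

$$
\mathbb E[w\,\varphi(g)]=\mathbb E[w]\;\mathbb E_\Pi\varphi. \tag{5}
$$

With $\kappa=1$, independent members $g^1,\dots,g^M$ satisfy

$$
\frac{\sum_jw^j\operatorname{smx}(g^j(x))}{\sum_jw^j}\longrightarrow\mathbb E_\Pi\operatorname{smx}(g(x))\qquad\text{almost surely as }M\to\infty .
$$

The limit is the exact Bayesian predictive distribution. The freedom in $\kappa$ lets us discard members with many ties without changing it. In particular, a member conditioned to have no ties is an exact unweighted posterior sample.

Theorem 3.1 also gives a covariance inequality in the direction opposite to that of Plenk et al. (2026, Section 4.2). Let $\bar H$ be block-diagonal with blocks $\mathbb E\big[|T_i|\,\nabla^2_{z_iz_i}\mathcal C(g(\mathbf x))\big]$.

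**Corollary 3.3.** *At any test points $\mathbf x'$,*

$$
\operatorname{Cov}g(\mathbf x')\succeq\Sigma_{\mathbf x',\mathbf x'}-\Sigma_{\mathbf x',\mathbf x}\bar H(I+\Sigma\bar H)^{-1}\Sigma_{\mathbf x,\mathbf x'} .
$$

The left side is the exact covariance of the unweighted ensemble. The right side is the Laplace covariance formula, evaluated at the averaged curvature $\bar H$.

### 3.2 Convergence of wide networks

The pseudo-observations can be computed by one forward pass over the training set. Let $g^{(n)}$ be the function obtained by training on (1) at temperature $\tau_n$, and set

$$
a_i^{(n)}=\operatorname{smx}\!\big((g^{(n)}(x_i)+G_i)/\tau_n\big),\qquad q^{(n)}_{ik}=(1-a^{(n)}_{ik})\,\mathbf 1\{a^{(n)}_{ik}>\tau_n\}.
$$

**Theorem 3.4.** *Fix the data, $\beta$ and finitely many test points $\mathbf x'$. Let $\tau_n\to0$ at any rate. With probability tending to one, gradient flow on (1) converges. Moreover,*

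$$
\big(g^{(n)}(\mathbf x),\,g^{(n)}(\mathbf x'),\,q^{(n)}\big)\xrightarrow{d}\big(g(\mathbf x),\,g(\mathbf x'),\,q\big).
$$

The proof is in Appendix B. In particular, the predictions converge jointly with the weight $e^W$. From here on we work with infinite-width members.

## 4 Connection of unweighted ensembles to the posterior

### 4.1 The number of pseudo-observations

Weights are useful only if they do not vary too much, so we need to control $s$. Define

$$
\gamma=(K-1)\log_2\det\!\Big(I_N+\frac K\beta\,\Theta_{\mathbf x,\mathbf x}\Big).
$$

This is a multiple of the information gain of Gaussian process regression (Srinivas et al., 2010). It measures the effective dimension of the kernel on the training inputs.

**Theorem 4.1.** *For all targets and prior means, $\mathbb E\,2^s\le2^\gamma$. Hence $\mathbb Es\le\gamma$ and $\mathbb P(s>\gamma+t)\le2^{-t}$.*

The proof is in Appendix C.

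### 4.2 Accuracy of a single training run

Let $P=I_K-\frac1K\mathbf 1\mathbf 1^\top$ be the centering projection. For any reference logits $\bar z$, put

$$
v=\max_i\mathbb E_\Pi\|P(g(x_i)-\bar z_i)\|^2 .
$$

When $\bar z$ is the posterior mean, $v$ is the largest total posterior variance of the centered logits at a training point.

**Theorem 4.2.** *There are universal constants $c,C>0$ such that the weights*

$$
w=\mathbf 1\{s\sqrt v\le c\}\,e^{W(g(\mathbf x))-W(\bar z)}
$$

*satisfy (5) and $\mathbb E(w-1)^2\le C(1+\gamma)^2v$. The unweighted member satisfies*

$$
\mathrm{TV}(\operatorname{Law}g,\Pi)\le C\sqrt v\;\mathbb Es\le C\gamma\sqrt v .
$$

**Corollary 4.3.** *Fix $d$, $K$ and $\beta$, and let $\Theta$ and $\mu$ be infinitely differentiable for inputs in a neighbourhood of $[0,1]^d$.*

*(a) Uniformly over all choices of $N$ inputs in $[0,1]^d$, we have $\gamma\le N^{o(1)}$.*

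*(b) If the inputs form a regular grid and the labels are drawn from the Bayesian model, then*

$$
\mathbb E_{\rm labels}\,\mathrm{TV}(\operatorname{Law}g,\Pi)\le N^{-1/2+o(1)} .
$$

The proofs are in Appendix D.

Without logit noise, such convergence can fail completely. Take one input repeated $N$ times, with fixed positive label frequencies $\bar p$. A member trained on ordinary regularized cross-entropy solves

$$
N\Theta(x,x)(\operatorname{smx}(z)-\bar p)=\beta(z_0-z),
$$

so its centered logits fluctuate on the scale $1/N$. The posterior fluctuates on the scale $1/\sqrt N$, and the TV distance tends to one.

### 4.3 Sampling for arbitrary datasets

When $v$ is large, as it can be for separable data, one run need not be accurate. We can still sample by training repeatedly with a stronger regularizer. The outer loop below is the proximal sampler of Lee et al. (2021). We implement its conditional sampling step by training runs.

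Fix $\rho\in(0,1)$, and let $\gamma_\rho$ be $\gamma$ with $\beta$ replaced by $\beta/\rho$. Start from a prior draw. Given the current function $g^{\rm old}$, one round proceeds as follows.

1. Draw $\zeta\sim\mathrm{GP}(0,\Theta/\beta)$ and put $m=\mu+(1-\rho)(g^{\rm old}-\mu)+\sqrt{\rho(1-\rho)}\,\zeta$.
2. Train two independent members $g,g'$ with $(\mu,\beta)$ replaced by $(m,\beta/\rho)$. If both have at most $\gamma_\rho+2$ pseudo-observations, accept $g$ with probability $\min\{1,e^{W(g(\mathbf x))-W(g'(\mathbf x))-1}\}$, where $W$ belongs to $g$. Repeat this step until a member is accepted, and make it the current function.

**Theorem 4.4.** *Let $\delta\in(0,1)$, and suppose that $32\rho\sigma^2(\gamma_\rho+2)^2\log(e/\delta)\le1$. For every dataset, $J$ rounds use at most $16J$ training runs in expectation, and their output has a law $\nu_J$ with*

$$
\mathrm{TV}(\nu_J,\Pi)\le(1-\rho)^J\sqrt{\mathbb E_{\Pi_0}\mathcal C}+J\delta .
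$$

*For fixed $K$ and bounded $\sigma$ and $\mu$, accuracy $\varepsilon\in(0,\frac12)$ therefore costs*

$$
O\big(\min\{(1+\gamma)^2,\,N^{2/3}\}\,\log^2(N/\varepsilon)\big)
$$

*training runs in expectation.*

The proof is in Appendix E. For the kernels of Corollary 4.3, the cost is $N^{o(1)}\log^2(1/\varepsilon)$ runs, whatever the inputs and labels.

### 4.4 Necessity of a correction

One may ask whether a different loss or noise would remove the pseudo-observations. Call an *$M$-draw method* any Markov kernel that takes $M$ independent draws from $\mathcal N(\mu,\Sigma)$ and returns training logits. It may depend arbitrarily on $\Sigma$ and the data, but it sees $\mu$ only through the draws.

This class allows random or nonconvex losses, arbitrary optimizers and interacting members. It contains the infinite-width randomized-prior ensembles, including ours.

**Theorem 4.5.** *Fix $M<\infty$.*

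*(a) Let $\Sigma\succ0$, and let $L$ be a bounded positive likelihood on $\mathbb R^{NK}$. Suppose an $M$-draw method returns an exact posterior sample for every $\mu$ in a nonempty open set. Then $\log L$ is almost everywhere a polynomial of degree at most two. In particular, no such method exists for the softmax likelihood with $K\ge2$.*

*(b) Take the softmax likelihood with $K\ge2$, identical labels and $\Sigma=\sigma^2I$, where $\sigma>0$. There is $c=c(M,K,\sigma)>0$ such that every $M$-draw method has TV error at least $1-3e^{-cN}$ for some $\mu\in[-1,1]^{NK}$.*

The proof is in Appendix F. Thus the exact unweighted sampler available in regression is special to Gaussian likelihoods.

## 5 Related Work

Exact sampling by minimizing a randomly perturbed objective is classical for Gaussian models (Papandreou and Yuille, 2010). It underlies randomized prior functions (Osband et al., 2018), anchored ensembles (Pearce et al., 2020), and the NTK samplers of He et al. (2020) and Zanger et al. (2026). For classification, He et al. regress on encoded labels, and Antorán et al. (2023) sample a linearized Laplace approximation. The closest work is Plenk et al. (2026). We use their model and their argument for lazy training under the regularizer.

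For non-Gaussian problems, randomize-then-optimize methods correct their proposals using Jacobian determinants (Bardsley et al., 2014; Meeds and Welling, 2015; Oliver, 2017). The possibility of reweighting an optimizer is therefore not new. To our knowledge, the identity (4) is new. Its determinant depends only on the conditioning variable, and every example without a tie is treated exactly. We do not claim that one unweighted run is more accurate than a Laplace approximation in regular problems.

Several ingredients come from elsewhere. The Gumbel-max identity is described by Maddison et al. (2014). The loss in (2) is a single draw of a perturbed Fenchel–Young loss (Berthet et al., 2020). Holding simulation noise fixed and solving for the parameter is the fiducial idea (Hannig et al., 2016). Changing variables through optimality conditions goes back at least to Koenker and Bassett (1978) and was developed by Zhou (2014). The analyticity argument in Theorem 4.5(a) resembles one for Bernoulli factories (Nacu and Peres, 2005). Part (b) uses the separation argument from the comparison of experiments (Blackwell, 1953).

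## 6 Conclusion

Gumbel noise on the logits plays the role in classification that Gaussian noise on the targets plays in regression. The resulting wide network is a posterior sample for an enlarged dataset, and an explicit weight removes the enlargement exactly. The size of this correction is controlled by the effective dimension of the kernel, and no method with a fixed number of prior draws is exact without one.

The exact statements concern infinite width and zero temperature. Our complexity bound counts training runs, whose cost grows as the loss becomes less smooth. The behaviour of the weights at practical widths remains to be tested.

## References

- Antorán, Padhy, Barbano, Nalisnick, Janz, Hernández-Lobato (2023). Sampling-based inference for large linear models, with application to linearised Laplace. *ICLR*.
- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
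- Bardsley, Solonen, Haario, Laine (2014). Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems. *SIAM J. Sci. Comput.*
- Berthet, Blondel, Teboul, Cuturi, Vert, Bach (2020). Learning with differentiable perturbed optimizers. *NeurIPS*.
- Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Borell (1974). Convex measures on locally convex spaces. *Ark. Mat.*
- Chen, Chewi, Salim, Wibisono (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.
- Hannig, Iyer, Lai, Lee (2016). Generalized fiducial inference: a review and new results. *JASA*.
- He, Lakshminarayanan, Teh (2020). Bayesian deep ensembles via the neural tangent kernel. *NeurIPS*.
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Koenker, Bassett (1978). Regression quantiles. *Econometrica*.
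- Lakshminarayanan, Pritzel, Blundell (2017). Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*.
- Lee, Xiao, Schoenholz, Bahri, Novak, Sohl-Dickstein, Pennington (2019). Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*.
- Lee, Shen, Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Liu, Zhu, Belkin (2020). On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*.
- Maddison, Tarlow, Minka (2014). A* sampling. *NeurIPS*.
- Meeds, Welling (2015). Optimization Monte Carlo: efficient and embarrassingly parallel likelihood-free inference. *NeurIPS*.
- Nacu, Peres (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.*
- Oliver (2017). Metropolized randomized maximum likelihood for improved sampling from multimodal distributions. *SIAM/ASA J. Uncertain. Quantif.*
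- Osband, Aslanides, Cassirer (2018). Randomized prior functions for deep reinforcement learning. *NeurIPS*.
- Papandreou, Yuille (2010). Gaussian sampling by local perturbations. *NeurIPS*.
- Pearce, Leibfried, Brintrup (2020). Uncertainty in neural networks: approximately Bayesian ensembling. *AISTATS*.
- Plenk, Calvo-Ordoñez, Cartea, Gal, van der Wilk, Ciosek (2026). The neural tangent kernel for classification. arXiv:2605.17606.
- Srinivas, Krause, Kakade, Seeger (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Zanger, Wu, van der Vaart, Böhmer, Spaan (2026). On the equivalence of random network distillation, deep ensembles, and Bayesian inference. arXiv:2602.19964.
- Zhou (2014). Monte Carlo simulation for Lasso-type problems by estimator augmentation. *JASA*.

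## Appendix A. Proofs for the law of a trained network

### A.1 Finite-dimensional coordinates

It suffices to prove our statements on the training points together with an arbitrary finite set of test points. On these points, write a prior draw as $\mu+\tilde Xu_0$, where $u_0$ is standard Gaussian with density $\phi$. Let $X$ be the training rows of $\tilde X$, so that $XX^\top=\Sigma$. We also write $\mu$ for $\mu(\mathbf x)$, and put $z=\mu+Xu$.

In these coordinates, the posterior has density proportional to $\phi(u)e^{-\mathcal C(z)}$. Condition (3) becomes

$$
u=u_0+X^\top(p-a),\qquad a_i\in\Delta^{K-1},\qquad\operatorname{supp}a_i\subseteq\operatorname*{arg\,max}_k(z_{ik}+G_{ik}). \tag{6}
$$

This is necessary and sufficient for $u$ to be the unique minimizer of the strongly convex function

$$
\tfrac12\|u-u_0\|^2+\sum_i\big[\max_k(z_{ik}+G_{ik})-p_i^\top z_i\big].
$$

### A.2 Proof of Theorem 3.1

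Fix a pattern $T=(T_1,\dots,T_N)$ of nonempty sets of classes. Put $l_i=\min T_i$ and

$$
E=\{(i,k):k\in T_i,\ k\ne l_i\}.
$$

Define $B:\mathbb R^{NK}\to\mathbb R^E$ by $(Bz)_{ik}=z_{ik}-z_{il_i}$, and let $D=BX$. Probability vectors supported on $T$ can be written as

$$
a=a^0+B^\top b,\qquad a_i^0=e_{l_i},\qquad b\in S_T:=\Big\{b\ge0:\sum_kb_{ik}\le1\text{ for all }i\Big\}.
$$

If $E$ is empty, the variable $b$ is absent and the determinants below equal one.

*Degenerate patterns.* If the minimizer has tie pattern $T$, then $B(G+\mu)=-Du$. The vector $BG$ has a density, so this event is null unless $D$ is surjective. If $D$ is surjective, (6) determines $D^\top b$ and hence $b$. Thus $a$ is almost surely unique.

*Change of variables.* Suppose $D$ is surjective, and let $G'$ collect the coordinates of $G$ outside $E$. Consider the affine map $(u,b,G')\mapsto(u_0,G_E,G')$ given by

$$
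u_0=u-X^\top(p-a^0)+D^\top b,\qquad G_{ik}=G_{il_i}-(Bz)_{ik}\quad\text{for }(i,k)\in E.
$$

Its Jacobian determinant is

$$
\det\begin{pmatrix}I&D^\top\\-D&0\end{pmatrix}=\det(DD^\top)>0 .
$$

By (6), it maps the set

$$
\big\{b\in S_T,\ \ z_{ik}+G_{ik}<z_{il_i}+G_{il_i}\text{ for all }i\text{ and }k\notin T_i\big\}
$$

bijectively onto the event that the tie pattern is $T$.

*The Gumbel factor.* We integrate out $G'$ one example at a time. The Gumbel distribution function is $\exp(-e^{-t})$. Writing $t=z_{il_i}+G_{il_i}$ for the maximum, example $i$ contributes

$$
\int_{\mathbb R}\prod_{k\in T_i}e^{z_{ik}-t}\,\exp\Big(-e^{-t}\sum_{k=1}^Ke^{z_{ik}}\Big)\,dt=(|T_i|-1)!\prod_{k\in T_i}\operatorname{smx}(z_i)_k .
$$

*The Gaussian factor.* Expanding the square gives

$$
\phi\big(u-X^\top(p-a)\big)=\phi(u)\,e^{(p-a)^\top z}\,e^{-(p-a)^\top\mu-\frac12(p-a)^\top\Sigma(p-a)} .
$$

Each $p_i-a_i$ sums to zero, so

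$$
e^{(p-a)^\top z}=\prod_{i,k}\operatorname{smx}(z_i)_k^{\,p_{ik}-a_{ik}} .
$$

*The joint density.* Multiplying the three factors, the density of $(u,b)$ on the event that the pattern is $T$ equals

$$
c_T(b)\;\phi(u)\,e^{-\mathcal C(z)}\prod_i\prod_{k\in T_i}\operatorname{smx}(z_i)_k^{\,1-a_{ik}}, \tag{7}
$$

where

$$
c_T(b)=\det(DD^\top)\prod_i(|T_i|-1)!\;e^{-(p-a)^\top\mu-\frac12(p-a)^\top\Sigma(p-a)}
$$

does not depend on $u$.

The boundary of $S_T$ is Lebesgue null, so $\operatorname{supp}a_i=T_i$ almost surely. Conditioning on $a$ is therefore the same as conditioning on $(T,b)$, and the last product in (7) is $e^{-W(z)}$. This proves (4). ∎

### A.3 Proof of Corollary 3.2

By (3), $g(\mathbf x)-g_0(\mathbf x)$ is bounded by a deterministic constant. Since $q_{ik}\le1$, we have $w\le\exp(C(1+\|g_0(\mathbf x)\|))$ for some $C$, so all moments are finite. By (4),

$$
\mathbb E[w\varphi(g)\mid a]=\frac{\kappa(a)}{\mathbb E_\Pi e^{-W}}\,\mathbb E_\Pi\varphi=\mathbb E[w\mid a]\;\mathbb E_\Pi\varphi .
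$$

Taking expectations gives (5). ∎

### A.4 Proof of Corollary 3.3

Given $a$, the density of $u$ is proportional to $e^{-V}$, where $V=\frac12\|u\|^2+\mathcal C(z)+W(z)$. Example $i$ has total count $|T_i|$, so $\mathbb E\nabla^2V=I+X^\top\bar HX$.

Integrating by parts conditionally on $a$ and then averaging gives

$$
\mathbb E[(u-\mathbb Eu)\nabla V^\top]=I,\qquad\mathbb E[\nabla V\nabla V^\top]=I+X^\top\bar HX .
$$

The matrix Cauchy–Schwarz inequality yields $\operatorname{Cov}u\succeq(I+X^\top\bar HX)^{-1}$. Multiply by the test rows of $\tilde X$ on both sides and apply the Woodbury identity. ∎

## Appendix B. Proof of convergence for wide networks

**Proof of Theorem 3.4.** The first step follows Plenk et al. (2026, Appendix D), with constants that do not depend on the temperature.

*Lazy training.* The data term in (1) is convex in the logits. Its gradient in the $i$-th logit vector is a difference of two probability vectors, so it has norm at most $\sqrt2$.

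Work on the event of Lemma 2.1 with $R=\sqrt2NK_1/\beta$. On $B(\theta_0,R)$ the parameter gradient of the data term has norm at most $\beta R$. Variation of constants gives $\|\theta_t-\theta_0\|\le R(1-e^{-\beta t})$, so the flow stays in this ball.

There, the Hessian of (1) is at least $(\beta-2Ne_n)I$, which exceeds $\frac\beta2I$ for large $n$. The gradient norm therefore decays exponentially, and the flow converges to a point satisfying

$$
\theta_\infty-\theta_0=\frac1\beta\sum_iJ_{\theta_\infty}(x_i)^\top(p_i-a_i^{(n)}).
$$

Since $\delta_0$ is arbitrary, Taylor's theorem and Lemma 2.1 give

$$
g^{(n)}(x)=g_{\theta_0}(x)+\frac1\beta\sum_i\Theta(x,x_i)(p_i-a^{(n)}_i)+o_{\mathbb P}(1) \tag{8}
$$

at each training and test point.

*Identification of the limit.* Given $\theta_0$, the function $g_{\theta_0}$ is Gaussian. By Lemma 2.1 it converges in distribution to $g_0$ on our finite set of points, and it is independent of $G$. Hence $(g_{\theta_0},G,g^{(n)},a^{(n)})$ is tight.

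Define the gaps

$$
\Delta^{(n)}_{ik}=\max_l\big(g^{(n)}(x_i)_l+G_{il}\big)-g^{(n)}(x_i)_k-G_{ik}.
$$

Then $a^{(n)}_{ik}\le\exp(-\Delta^{(n)}_{ik}/\tau_n)$, and so $a^{(n)}_{ik}\Delta^{(n)}_{ik}\le\tau_n$. Together with (8), this shows that every subsequential limit satisfies (3). The solution of (3) is almost surely unique, so the whole sequence converges in distribution.

*The pseudo-observations.* Pass to an almost surely convergent version by Skorokhod's theorem. If $k\in T_i$, then $a_{ik}>0$ by Theorem 3.1, so $a^{(n)}_{ik}>\tau_n$ eventually. If $k\notin T_i$, the limiting gap is positive, so $a^{(n)}_{ik}<\tau_n$ eventually. Hence $q^{(n)}\to q$. ∎

## Appendix C. Proof of the bound on pseudo-observations

**Proof of Theorem 4.1.** Index the rows of a matrix $\mathbf B$ by the triples $(i,k,l)$ with $l<k$, and let $(\mathbf Bz)_{ikl}=z_{ik}-z_{il}$. The member determines the set

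$$
\mathcal E=\{(i,k,\min T_i):k\in T_i,\ k\ne\min T_i\},
$$

which has $s$ elements. Therefore $\mathbb E2^s=\sum_A\mathbb P(A\subseteq\mathcal E)$, where $A$ ranges over all sets of triples. We claim that

$$
\mathbb P(A\subseteq\mathcal E)\le\det(\mathbf B_A\Sigma\mathbf B_A^\top). \tag{9}
$$

We may assume that triples in $A$ with the same $i$ share their last entry $l_i$, since otherwise the event is empty. As in Appendix A.2, we may also assume that $D=\mathbf B_AX$ is surjective.

Call $(i,k)$ *deleted* if $(i,k,l_i)\in A$. Condition on $u_0$ and on all undeleted Gumbel variables. Define the convex function

$$
h(u)=\sum_i\Big[\max_{k:\,(i,k)\text{ not deleted}}(z_{ik}+G_{ik})-p_i^\top z_i\Big],
$$

and let $\operatorname{prox}_h(y)$ be the minimizer of $h(u)+\frac12\|u-y\|^2$. This map is 1-Lipschitz.

On the event $A\subseteq\mathcal E$, let $b\in[0,1]^A$ list the deleted coordinates of $a$. The vector $a-\mathbf B_A^\top b$ moves their mass to the classes $l_i$, which attain the maxima in $h$. Thus (6) implies $u=\operatorname{prox}_h(u_0-D^\top b)$.

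The ties now force the deleted Gumbel variables to lie in a fixed translate of

$$
\big\{-D\operatorname{prox}_h(u_0-D^\top b):b\in[0,1]^A\big\}. \tag{10}
$$

Let $V=DD^\top$. The matrix $V^{-1/2}D$ has operator norm one, so the map

$$
b'\mapsto V^{-1/2}D\operatorname{prox}_h(u_0-D^\top V^{-1/2}b')
$$

is 1-Lipschitz and does not increase volume. Apply it to $V^{1/2}[0,1]^A$ and multiply the image by $V^{1/2}$. This shows that the set (10) has volume at most $\det V$. The Gumbel density is bounded by one, which proves (9).

Summing the principal minors in (9) gives

$$
\mathbb E2^s\le\det(I+\mathbf B\Sigma\mathbf B^\top)=\det(I+\Sigma\,\mathbf B^\top\mathbf B).
$$

Since $\mathbf B^\top\mathbf B=I_N\otimes KP$, the right side equals $2^\gamma$. The remaining claims follow from Jensen's and Markov's inequalities. ∎

## Appendix D. Proofs for a single training run

### D.1 Proof of Theorem 4.2

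We use Borell's lemma (Borell, 1974) in the following form. There is a universal constant $C_0$ such that every log-concave random vector $Y$ with $\mathbb E\|Y\|^2\le v$ satisfies $\mathbb E\exp(\|Y\|/(C_0\sqrt v))\le2$. The posterior is log-concave, so this applies to $Y_i=P(z_i-\bar z_i)$.

Condition on $a$. Put $s_i=|T_i|-1$ and $U=W(z)-W(\bar z)$. The gradient of $W$ in $z_i$ is $s_i\operatorname{smx}(z_i)-q_i$. It sums to zero and has norm at most $\sqrt2s_i$. Hence

$$
|U|\le\sqrt2\sum_is_i\|Y_i\|.
$$

Let $b=\sqrt2C_0s\sqrt v$. If $b=0$, then $w=1$. Otherwise, convexity of the exponential with weights $s_i/s$ gives

$$
\mathbb E_\Pi e^{|U|/b}\le2 .
$$

Choose $c$ so that $s\sqrt v\le c$ is equivalent to $b\le\frac12$. In that case $\mathbb E_\Pi e^{-U}\ge e^{-\mathbb E_\Pi|U|}\ge\frac12$, and

$$
(e^U-1)^2e^{-U}\le U^2e^{|U|}\le8b^2e^{|U|/b}.
$$

By (4), $\mathbb E[(w-1)^2\mid a]\le32b^2$. If $b>\frac12$, then $w=0$ and the same bound holds. The tail bound in Theorem 4.1 gives $\mathbb Es^2\le C(1+\gamma)^2$, which proves the second-moment estimate.

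The weights have the form required in Corollary 3.2. For every event $A$, (5) therefore gives

$$
|\mathbb P(g\in A)-\Pi(A)|=\big|\mathbb E[(1-w)(\mathbf 1_A(g)-\Pi(A))]\big|\le\mathbb E|w-1|\le\sqrt{32}\,\mathbb Eb .
$$

This is the TV bound. ∎

### D.2 Proof of Corollary 4.3

Fix an integer $r>d$ and put $h=N^{-1/(2r)}$. Constants may depend on $r$ and the model, but not on $N$. A Gaussian process with a smooth kernel has a smooth version whose $C^r$ norm on the cube has Gaussian tails.

(a) Partition the cube into $O(h^{-d})$ cells of diameter at most $h$. On each cell, split the centered process with kernel $\Theta$ into its Taylor polynomial of degree $r-1$ and a remainder. This gives $\Theta_{\mathbf x,\mathbf x}\preceq A_1+A_2$, with positive semidefinite matrices satisfying

$$
\operatorname{rank}A_1\le Ch^{-d},\qquad\operatorname{tr}A_1\le CN,\qquad\operatorname{tr}A_2\le CNh^{2r}=C .
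$$

For positive semidefinite matrices, $\log\det(I+A+A')\le\log\det(I+A)+\operatorname{tr}A'$. Hence $\gamma\le CN^{d/(2r)}\log N$, and $r$ is arbitrary.

(b) Let $g^*\sim\Pi_0$ generate the labels, and let $\bar z$ be the posterior mean. For any estimator $\hat g$ computed from the labels, optimality of the posterior mean gives

$$
\mathbb Ev\le\mathbb E\max_i\|P(g^*(x_i)-\hat g(x_i))\|^2 .
$$

On a regular grid and for large $N$, there are local polynomial weights $\omega_j(x)$, supported within distance $Ch$ of $x$, that reproduce polynomials of degree less than $r$ and satisfy

$$
\sum_j|\omega_j(x)|\le C,\qquad\sum_j\omega_j(x)^2\le\frac C{Nh^d}.
$$

These are tensor products of the one-dimensional weights in Tsybakov (2009, Section 1.6).

Let $\hat p(x)=\sum_j\omega_j(x)e_{y_j}$. Given $g^*$, its bias is at most $Ch^r\|\operatorname{smx}\circ g^*\|_{C^r}$. Hoeffding's inequality and a union bound control its fluctuations, so

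$$
\mathbb E\max_i\|\hat p(x_i)-\operatorname{smx}(g^*(x_i))\|^2\le CN^{-1+d/(2r)}\log N .
$$

Let $\hat g$ be the coordinatewise logarithm of $\hat p$ clipped to $[N^{-1/r},1]$. Note that $P\log\operatorname{smx}(g^*)=Pg^*$. When all true class probabilities are at least $N^{-1/r}$, clipping and taking logarithms increases the error by a factor of at most $N^{1/r}$.

The complementary event has probability at most $Ce^{-c\log^2N}$, and on it the error is at most $C(\|g^*\|_\infty+\log N)$. Thus

$$
\mathbb Ev\le CN^{-1+(d+4)/(2r)}\log N .
$$

Combine this with (a) and Theorem 4.2, and let $r$ be arbitrarily large. ∎

## Appendix E. Proof of the sampling bound for arbitrary datasets

We use two published facts. Let $\pi$ have density proportional to $\exp(-\frac12\|u\|^2-V(u))$, with $V$ convex.

- Every $\Lambda$-Lipschitz function $F$ satisfies $\mathbb E_\pi e^{F-\mathbb E_\pi F}\le e^{\Lambda^2/2}$ (Bakry et al., 2014, Chapter 5).
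- Consider the chain that draws $y\sim\mathcal N(u,\eta I)$ and then draws $u$ from the density proportional to $\pi(u)e^{-\|u-y\|^2/(2\eta)}$. Each iteration multiplies the Kullback–Leibler divergence to $\pi$ by at most $(1+\eta)^{-2}$ (Chen et al., 2022).

**Proof of Theorem 4.4.** *One round.* Fix $m$, and let $\pi$ be the posterior for the prior $\mathrm{GP}(m,\rho\Theta/\beta)$, in the coordinates of Appendix A.1. Put $s_0=\gamma_\rho+2$. Let $A$ be the event that both members have at most $s_0$ pseudo-observations. Theorem 4.1 gives $\mathbb P(A)\ge\frac9{16}$.

Condition on multipliers $a,a'$ in $A$. The block of $X$ belonging to one example has norm at most $\sigma\sqrt\rho$. By the gradient bound in Appendix D.1, both $W$ and $W'$ are Lipschitz in $u$ with constant

$$
\sqrt{2\rho}\,\sigma s_0\le\Lambda:=\big(16\log(e/\delta)\big)^{-1/2}.
$$

Let $\tilde W,\tilde W'$ be their centered versions under $\pi$, and put $w=e^{W(g(\mathbf x))-W(g'(\mathbf x))}$. By Jensen's inequality, $\mathbb E_\pi e^{-\tilde W}\ge1$ and $\mathbb E_\pi e^{-\tilde W'}\ge1$. Applying (4) to both members gives, for real $\lambda$,

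$$
\mathbb E[w^\lambda\mid a,a']\le\mathbb E_\pi e^{(\lambda-1)\tilde W}\;\mathbb E_\pi e^{-\lambda\tilde W-\tilde W'}\le\exp\Big(\frac{\Lambda^2}2\big[(\lambda-1)^2+(|\lambda|+1)^2\big]\Big).
$$

Taking $\lambda=-1$ and using Jensen's inequality gives $\mathbb E[w\mid a,a']\ge e^{-4\Lambda^2}$. Taking $\lambda=1/(2\Lambda^2)$ and using $(w-e)_+\le e^{1-\lambda}w^\lambda$ gives

$$
\epsilon:=\frac{\mathbb E[\mathbf 1_A(w-e)_+]}{\mathbb E[\mathbf 1_Aw]}\le\exp\Big(1+5\Lambda^2-\frac1{4\Lambda^2}\Big)\le\min\Big\{\delta,\frac1{10}\Big\}.
$$

Apply Corollary 3.2 conditionally on the second member. It shows that the law of $g$ weighted by $\mathbf 1_Aw$ is exactly $\pi$. The accepted member has the law weighted by $\mathbf 1_A\min\{w,e\}$. These two laws differ by at most $\epsilon$ in TV.

The acceptance probability is at least

$$
\frac9{16}\cdot\frac9{10}\cdot e^{-1/4}\cdot e^{-1}>\frac18 ,
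$$

so a round uses at most 16 runs in expectation.

*The outer loop.* Suppose that each round sampled exactly from $\pi$. In the coordinates of the original prior, the rounds would then form the chain described above, with $\eta=\rho/(1-\rho)$. Indeed, the Gaussian part of the law of $u$ given $y$ is $\mathcal N((1-\rho)y,\rho I)$, and $(1-\rho)y$ has the law $\mathcal N((1-\rho)u,\rho(1-\rho)I)$ given $u$.

Since $\mathcal C\ge0$, we have $\mathrm{KL}(\Pi_0\|\Pi)\le\mathbb E_{\Pi_0}\mathcal C$. Pinsker's inequality bounds the error of the ideal chain by $(1-\rho)^J\sqrt{\mathbb E_{\Pi_0}\mathcal C}$. Coupling the ideal and actual chains round by round adds at most $J\delta$.

*The number of runs.* Jensen's inequality and $\log\det(I+A)\le\operatorname{tr}A$ give

$$
\mathbb E_{\Pi_0}\mathcal C\le N\big(\log K+2\|\mu\|_\infty+\sigma^2/2\big),\qquad\gamma_\rho\le\min\{\gamma,\,2K^2\rho N\sigma^2\}.
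$$

Take $\delta=c(\varepsilon/N)^3$ with $c$ small enough, and

$$
\rho^{-1}=C\min\{(1+\gamma)^2,N^{2/3}\}\log(e/\delta)
$$

with $C$ large enough. The hypothesis then holds, and $J=O(\rho^{-1}\log(N/\varepsilon))$ rounds give error at most $\varepsilon$. ∎

## Appendix F. Proofs for the necessity of a correction

### F.1 Proof of Theorem 4.5(a)

Let $\phi_\mu$ be the density of $\mathcal N(\mu,\Sigma)$, and let $Q$ be the method. For a Borel set $A$, define

$$
Z_A(\mu)=\int_AL(z)\phi_\mu(z)\,dz,\qquad F_A(\mu)=\int Q(h,A)\prod_{j=1}^M\phi_\mu(h_j)\,dh .
$$

Write $Z$ for $Z_A$ with $A=\mathbb R^{NK}$. These are Gaussian integrals of bounded functions, so they extend to entire functions of $\mu\in\mathbb C^{NK}$. Exactness means that $Z_A=F_AZ$ on a real open set, and therefore everywhere.

Suppose $Z(\mu_*)=0$ for some complex $\mu_*$. Then $Z_A(\mu_*)=0$ for every $A$, so $L\phi_{\mu_*}=0$ almost everywhere. This is impossible, because neither factor vanishes.

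Hence $Z=e^\psi$ for an entire function $\psi$. The bound

$$
|Z(\mu)|\le\|L\|_\infty\exp\big(\tfrac12(\operatorname{Im}\mu)^\top\Sigma^{-1}\operatorname{Im}\mu\big)
$$

shows that $\operatorname{Re}\psi$ is bounded above by a quadratic. By the Borel–Carathéodory inequality on complex lines, $\psi$ is a polynomial of degree at most two.

The posterior for prior mean zero has moment generating function

$$
t\mapsto e^{t^\top\Sigma t/2}\,Z(\Sigma t)/Z(0),
$$

which is the exponential of a quadratic. That posterior is therefore Gaussian. Dividing its density by $\phi_0$ shows that $\log L$ is quadratic almost everywhere.

For $K\ge2$, the cross-entropy has a bounded gradient and is not affine, so it is not such a polynomial. ∎

### F.2 Proof of Theorem 4.5(b)

*One example.* Let $\pi_\mu$ be the posterior for a single example, and let $\mathcal Z$ be the one-point compactification of $\mathbb R^K$. Identify an $M$-draw method with the joint law of its draws $h$ and its output in $\mathcal Z$ when $\mu=0$.

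These joint laws have a fixed first marginal, so they form a convex, weakly compact set. The output law $Q_\mu$ for another mean is obtained by reweighting $h$ with a continuous integrable likelihood ratio. It therefore depends affinely and continuously on the joint law.

By part (a), no method satisfies $Q_\mu=\pi_\mu$ for all $\mu\in[-1,1]^K$. By compactness, this already fails on some finite set $\mathcal M$ of means.

Let $\mu$ be uniform on $\mathcal M$. The Hahn–Banach theorem gives continuous functions $t_\mu:\mathcal Z\to[-1,1]$ and a number $\Delta>0$ such that

$$
\mathbb E_\mu\int t_\mu\,d\pi_\mu\ \ge\ \sup_Q\mathbb E_\mu\int t_\mu\,dQ_\mu+3\Delta .
$$

The supremum equals $\mathbb EV(h)$, where $V(h)=\max_z\mathbb E[t_\mu(z)\mid h]$.

*Many examples.* Draw $\mu_1,\dots,\mu_N$ independently and uniformly from $\mathcal M$, and consider the event

$$
\frac1N\sum_it_{\mu_i}(z_i)>\mathbb EV+2\Delta . \tag{11}
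$$

If $z$ is a posterior sample, the summands are independent with mean at least $\mathbb EV+3\Delta$. By Hoeffding's inequality, (11) has probability at least $1-e^{-N\Delta^2/2}$.

Now let $z$ be the output of any $M$-draw method, and let $h_i$ collect the draws for example $i$. Given all draws and the output, the $\mu_i$ remain independent, and

$$
\mathbb E[t_{\mu_i}(z_i)\mid h,z]\le V(h_i).
$$

Apply Hoeffding's inequality once conditionally and once to the independent variables $V(h_i)$. The event (11) then has probability at most $2e^{-N\Delta^2/2}$.

The TV error averaged over $\mu$ is thus at least $1-3e^{-N\Delta^2/2}$, so the same bound holds for some $\mu\in\mathcal M^N$. ∎
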